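# When Does a Dynamic Semiparametric Model for Expected Shortfall (and Value-at-Risk) Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-factor GAS model of Patton, Ziegel and Chen (2017) gives recursions for Value-at-Risk (VaR) and Expected Shortfall (ES) and leaves the return distribution unspecified. Such recursions need not be the VaR and ES of any process, because they can push ES across VaR. We determine the parameters for which they stay in order. For one tail probability and any number of lags, a scalar recursion finds the worst return history and gives necessary and sufficient conditions. With a diagonal persistence matrix, as in the original application, models in which a VaR violation makes the ES forecast more severe meet these conditions only on a set of measure zero. The reported S&P 500 estimates describe no stochastic process at all. With two tail probabilities, checking the ordering over a finite horizon is coNP-hard, and the existence of a process is undecidable.

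**Keywords:** Generalized autoregressive score, crossing, inequality constraints, undecidability.

**J.E.L. codes:** C22, C58, C62, G17.

## 1 Introduction

A parametric model defines a stochastic process, since one can draw from it. A semiparametric model lists properties that a process should have, and there may be no process that has them. Let $Y_t$ be a return with a continuous conditional distribution. Its VaR $v_t$ and ES $e_t$ at level $\alpha$ satisfy

$$\Pr\nolimits_{t-1}[Y_t\le v_t]=\alpha,\qquad \mathbb E_{t-1}[Y_t\mathbf 1\{Y_t\le v_t\}]=\alpha e_t .\tag{1}$$

These equations force $e_t\le v_t$. If a recursion for $(v_t,e_t)$ breaks this inequality with positive probability, then (1) cannot hold.

Patton, Ziegel and Chen (2017), henceforth PZC, combine the loss functions of Fissler and Ziegel (2016) with the generalized autoregressive score (GAS) approach of Creal *et al.* (2013). In their one-factor models the ordering is automatic. Their two-factor model lets VaR and ES move separately, and they impose $e_t\le v_t\le0$ as an assumption. We ask for which parameters this assumption can hold.

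We obtain three sets of results. The first is a necessary and sufficient condition for any number of lags (Theorem 1). The model has a different linear representation for each of the $2^n$ patterns of VaR violations over $n$ days, but the worst pattern can be found without a search. In the first-order model, under a mild assumption, it is a single run of violations (Theorem 2).

The second concerns the specification that PZC estimate, which has a diagonal persistence matrix. If a violation makes the ES forecast more severe, the ordering fails outside a set of parameters of measure zero (Theorem 3). At their reported estimates, no process satisfies (1), whatever its distribution and starting value (Corollary 1).

The third concerns an extension that PZC propose, in which several tail probabilities are modelled jointly. With just two levels, no algorithm can decide whether a given model describes a process (Theorem 4).

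The closest earlier work is on the nonnegativity of GARCH variances: see Nelson and Cao (1992), Tsai and Chan (2008), and Conrad and Karanasos (2010). There the variance is a fixed linear filter of nonnegative inputs, and the condition is that the filter weights be nonnegative. Here the violation indicator multiplies the state, and the corresponding condition is no longer necessary. Work on quantiles and ES usually avoids crossing by construction (Gouriéroux and Jasiak, 2008; Taylor, 2019; Catania and Luati, 2023) or penalizes it in the sample (Gatta *et al.*, 2024). We know of no exact description of the parameter space of the two-factor model. The idea behind Theorem 1 comes from the control of positive systems, where value functions can be linear (Blondel and Nesterov, 2009; Rantzer, 2022). Theorem 4 rests on an undecidability theorem of Blondel and Canterini (2003).

Section 2 sets up the problem, and Section 3 solves it for one tail probability. Section 4 treats the S&P 500 estimates, Section 5 treats two tail probabilities, and Section 6 concludes. All proofs are in the appendices.

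## 2 The two-factor model

### 2.1 Quiet days and violations

Let $h_t=\mathbf 1\{Y_t\le v_t\}$. The two-factor GAS model with $L$ lags is

$$\begin{pmatrix}v_t\\ e_t\end{pmatrix}=w+\sum_{j=1}^L B_j\begin{pmatrix}v_{t-j}\\ e_{t-j}\end{pmatrix}+\sum_{j=1}^L A_j\lambda_{t-j},\qquad \lambda_t=\begin{pmatrix}-v_t(h_t-\alpha)\\ h_tY_t/\alpha-e_t\end{pmatrix},\tag{2}$$

for $t\ge1$, with given starting values. PZC take $L=1$.

We reverse signs and write $z_t=(V_t,S_t)^\top=-(v_t,e_t)^\top$. Let $x^\pm=\max(\pm x,0)$, and call $O_t=(v_t-Y_t)^+$ the overshoot. Then (2) becomes

$$z_t=c+\sum_{j=1}^L N_jz_{t-j}+\sum_{j=1}^L\left(R_jh_{t-j}V_{t-j}+Q_jO_{t-j}\right),\tag{3}$$

where

$$c=-w,\quad N_j=B_j+A_j\,\mathrm{diag}(\alpha,-1),\quad R_j=A_j(-1,1/\alpha)^\top,\quad Q_j=A_j(0,1/\alpha)^\top .$$

A day is *quiet* if $h_t=0$. It is a *marginal violation* if $h_t=1$ and $O_t=0$. A *history* is a sequence $(h_t,O_t)$ with $O_t\ge0$ and with $O_t=0$ on quiet days. Every history is produced by some sequence of returns.

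The *quiet recursion is stable* if $\det(I-\sum_jN_jx^j)\ne0$ for $|x|\le1$. A long quiet spell then takes $z_t$ towards

$$z_*=(V_*,S_*)^\top=\Big(I-\sum_jN_j\Big)^{-1}c .$$

The model starts *from rest* if all presample days are quiet and have state $z_*$.

### 2.2 Admissibility and existence

Let $K=\{(V,S)^\top:0\le V\le S\}$. Thus $z\in K$ if and only if $\ell z\ge0$ for both row vectors

$$\ell^V=(1,0),\qquad \ell^G=(-1,1).$$

The second measures the gap between ES and VaR. We call the model *admissible* if $z_t\in K$ for every $t\ge1$ and every history.

A *solution* is a return process that satisfies (1) and (2) and whose conditional distribution functions are continuous and strictly increasing with finite mean, as in PZC.

**Proposition 1.**

*(a) Suppose that the conditional distribution functions of $Y_t$ are strictly increasing on $\mathbb R$, and that $z_t\in K$ almost surely for all $t$. Then the model is admissible. If the quiet recursion is stable, it is also admissible from rest.*

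*(b) If the model is admissible and $S_t>V_t$ for every history, then it has a solution.*

*(c) Suppose that the quiet recursion is stable and that the model is admissible from rest, with $S_t-V_t$ bounded away from zero. If $\det(I-\sum_jB_jx^j)\neq0$ for $|x|\le1$, then there is a strictly stationary solution with finite mean.*

Admissibility and existence with $v_t\le0$ therefore differ only in the boundary case where the gap can be exactly zero. Part (a) does not assume that the model is correctly specified. It applies equally when (2) is used only as a forecasting rule.

## 3 The admissible parameters

### 3.1 Any number of lags

Define impulse responses $r_k,q_k\in\mathbb R^2$ by the formal power series

$$\sum_{k\ge1}(r_k,q_k)x^k=\Big(I-\sum_jN_jx^j\Big)^{-1}\sum_j(R_j,Q_j)x^j .$$

Let $z^0_t=(V_t^0,S_t^0)^\top$ be the path when all days $t\ge1$ are quiet. Then

$$z_t=z_t^0+\sum_{k=1}^{t-1}\left(r_kh_{t-k}V_{t-k}+q_kO_{t-k}\right).\tag{4}$$

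For each $\ell\in\{\ell^V,\ell^G\}$, run the scalar recursion

$$y_k=\ell r_k-\sum_{j=1}^{k-1}y_j^-\,\ell^Vr_{k-j},\tag{5}$$

and set

$$p_k=\ell q_k-\sum_{j=1}^{k-1}y_j^-\,\ell^Vq_{k-j},\qquad m_k=\ell z^0_{k+1}-\sum_{j=1}^ky_j^-V^0_{k+1-j}.\tag{6}$$

**Theorem 1.** *The states $z_1,\dots,z_{n+1}$ lie in $K$ for every history if and only if, for both choices of $\ell$,*

$$p_k\ge0\quad(1\le k\le n),\qquad m_k\ge0\quad(0\le k\le n).$$

*In that case $m_n$ is the minimum of $\ell z_{n+1}$ over all histories. It is attained by placing a marginal violation on day $n+1-k$ whenever $y_k<0$, and making all other days quiet.*

From rest, the model is therefore admissible exactly when, for both $\ell$, every $p_k$ is nonnegative and $V_*\sum_{k\le n}y_k^-\le\ell z_*$ for all $n\ge0$. Given the impulse responses, checking $n$ days takes $O(n^2)$ arithmetic operations. For rational parameters this is polynomial time.

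The analogue of the Nelson–Cao condition is that $z_*$ and all $r_k$ and $q_k$ lie in $K$. This is the special case in which no $y_k$ is negative. It is not necessary. For example, take $L=1$, any $c,Q_1\in K$, and

$$N_1=\begin{pmatrix}0.9&0\\0.2&0.8\end{pmatrix},\qquad R_1=\begin{pmatrix}0.1\\0.05\end{pmatrix}\notin K .$$

A marginal violation narrows the gap. The model is nevertheless admissible, because $N_1$ and $N_1+R_1\ell^V$ both map $K$ into itself.

### 3.2 The first-order model

For $L=1$ write $N,r,q$ for $N_1,R_1,Q_1$, and let $M=N+r\ell^V$. A quiet day maps $z$ to $c+Nz$. A violation with overshoot $O$ maps it to $c+Mz+qO$.

**Assumption 1.** *(A) The quiet recursion is stable. (B) Each of $N$ and $M$ has two distinct eigenvalues, neither in $(-\infty,0]$. (C) The vector $q$ is nonzero and is not an eigenvector of $N$ or $M$.*

Parts (B) and (C) hold for almost all parameters with $B$ near the identity and $A$ small.

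**Theorem 2.** *Under Assumption 1, the model is admissible from rest if and only if both of the following hold.*

*(a) The eigenvalues of $N$ and $M$ are real. The cone $K$ contains $q$, and contains eigenvectors $\nu_N,\nu_M$ for the larger eigenvalue of each matrix. No eigenvector for a smaller eigenvalue lies in the interior of the cone $C$ spanned by $q,\nu_N,\nu_M$.*

*(b) For all $j,k\ge0$, we have $z_*+V_*N^j\sum_{i=0}^{k-1}M^ir\in K$.*

*Under (a), each sequence $(y_k)$ changes sign at most once.*

Condition (a) compares five directions in the plane, and controls what happens after a very large loss. Condition (b) says that the model survives $k$ marginal violations followed by $j$ quiet days. Given (a), it holds automatically if $z_*\in K$ and $r\in C$.

The admissible set has nonempty interior. It contains all parameters for which $c$, $r$, $q$ and $N(K\setminus\{0\})$ lie in the interior of $K$.

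### 3.3 Diagonal persistence

In their application PZC take $B=\mathrm{diag}(b_1,b_2)$ and leave $A=(a_{ij})$ unrestricted. Compared with a quiet day, a marginal violation changes the next value of $S$ by $(a_{22}/\alpha-a_{21})V_t$. One expects this to be positive.

**Theorem 3.** *Let $L=1$, let $B$ be diagonal, and suppose that $a_{22}>\alpha a_{21}$. If the model is admissible for some starting value, then*

$$a_{12}\left[(b_1-b_2+\alpha a_{11})\,a_{22}-\alpha a_{12}a_{21}\right]=0 .\tag{7}$$

*The admissible parameters in this class therefore have Lebesgue measure zero.*

Equation (7) says that $Nq$ is a multiple of $q$. The responses of VaR and ES to an overshoot must then decay in fixed proportion, as they would with one factor.

PZC's proof of asymptotic normality uses $e_t\le v_t\le0$ on a neighborhood of the true parameter (their Lemma 4). By Proposition 1(a) and Theorem 3, no parameter in this class has such a neighborhood.

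Another natural choice is to put diagonal coefficients on both the lagged state and PZC's scaled score. This gives $a_{12}=0$ and $a_{22}=\alpha a_{21}$, which Theorem 3 does not cover. That model is also inadmissible when $c_1>0$, $M_{11}\ge1$, $a_{22}\ge0$ and $0\le b_2<1$. If a run of marginal violations stayed in $K$, then $V_t$ would tend to infinity, while

$$S_{t+1}=c_2+b_2S_t-a_{22}(S_t-V_t)\le c_2+b_2S_t$$

would keep $S_t$ bounded.

## 4 The S&P 500 estimates

Table 7 of PZC (2017) reports, for $\alpha=0.05$,

$$w=\begin{pmatrix}-0.046\\-0.069\end{pmatrix},\qquad B=\begin{pmatrix}0.977&0\\0&0.973\end{pmatrix},\qquad A=\begin{pmatrix}0.001&0.007\\0.001&0.011\end{pmatrix}.\tag{8}$$

Every parameter that rounds to (8) has $a_{12}>0$ and $a_{22}>\alpha a_{21}$. The first term in the bracket of (7) exceeds $3\times10^{-5}$, and the second is below $10^{-6}$. All of these parameters are therefore inadmissible.

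One might hope to rescue the model by allowing bounded returns or a positive VaR. Call any process satisfying (1) and (2) a *weak solution*, with no condition on its support or on the sign of $v_t$. Let $\bar M=M+q\ell^G$. This is the matrix for a violation in which the return equals its ES.

**Proposition 2.** *The first-order model has a weak solution starting at $z_1$ if and only if every finite composition of the maps $z\mapsto c+Nz$ and $z\mapsto c+\bar Mz$, including the empty one, sends $z_1$ into $\{V\le S\}$.*

**Corollary 1.** *The model with parameters (8) has no weak solution, for any starting value.*

The contradiction comes from a long run of violations followed by a long quiet spell. Such histories are extremely improbable. The corollary concerns (8) as a description of a probability law, and does not dispute the forecasting results that PZC report.

## 5 Two tail probabilities

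Fix rational levels $0<\tilde\alpha<\alpha<1/2$, for example $0.01$ and $0.025$. Consider (2) with the two VaR–ES pairs stacked, their forcing variables stacked, and $4\times4$ coefficient matrices. Write the sign-reversed state as $(V,S,\tilde V,\tilde S)$. The mean loss between the two quantiles is

$$U=\frac{\alpha S-\tilde\alpha\tilde S}{\alpha-\tilde\alpha}.$$

The four numbers belong to a continuous, strictly increasing distribution exactly when $V<U<\tilde V<\tilde S$. Admissibility now means that $0\le V_t\le U_t\le\tilde V_t\le\tilde S_t$ for all $t\ge1$ and every sequence of returns.

**Theorem 4.** *Consider two-level models with rational parameters and starting values.*

*(a) There is a fixed lag order $L$ for which no algorithm decides whether a given model is admissible, and no algorithm decides whether it has a solution.*

*(b) With the lag order part of the input and $n$ written in unary, it is coNP-hard to decide whether the inequalities hold for all return sequences up to day $n$.*

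*Both statements remain true for models whose quiet recursion is stable.*

Unless P = NP, Theorem 1 therefore has no counterpart for two levels. The lag order in our construction is large, so simple criteria may still exist for particular small models.

## 6 Conclusion

Leaving the return distribution unspecified does not leave the parameters of a VaR–ES model free. For one tail probability we have given the exact restrictions. When the persistence matrix is diagonal and violations make ES more severe, they exclude almost every parameter. Allowing lagged ES and VaR to enter each other's equations restores an open set of valid models. For several tail probabilities no general test exists, which supports specifications that preserve the ordering by construction.

Two questions remain open here. For one level and long lags, Theorem 1 gives an infinite list of inequalities, as Nelson and Cao do for GARCH, and we do not know whether it can always be decided in finite time. We have also not studied estimation under these restrictions.

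## Appendix A: Proofs

**Proof of Proposition 1.** (a) Fix a finite pattern of violations. By (3), the final state is a continuous function of the overshoots and the starting values. Since the conditional distribution functions are strictly increasing, this pattern occurs with positive probability, with its overshoots in any prescribed open subintervals of $(0,\infty)$. As $K$ is closed, the state lies in $K$ for all nonnegative overshoots. For the last claim, precede a given history by $j$ quiet days and let $j\to\infty$.

(b) Let $\zeta_t$ be iid with a positive density and finite mean, and with $\Pr[\zeta_t>0]=\mathbb E\zeta_t^+=\alpha$. Set $Y_t=-V_t-(S_t-V_t)\zeta_t$. Then (1) holds.

(c) In this construction $h_t=\mathbf 1\{\zeta_t\ge0\}$ and $O_t=(S_t-V_t)\zeta_t^+$. The last $L$ values of $(z_t,h_tV_t,O_t)$ form a Markov chain. Its update is affine for each value of $\zeta_t$, so the chain is Feller.

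Start the chain from rest. Its coordinates are nonnegative. Their means are bounded, because $\mathbb E\lambda_t=0$ and so $\mathbb Ez_t$ follows a stable linear recursion. The laws are therefore tight, and the Krylov–Bogolyubov theorem gives an invariant law. This law has finite mean by Fatou's lemma. It is supported on the closure of the reachable states, where $z\in K$ and the gap is positive. ∎

**Proof of Theorem 1.** Apply (4) to $\ell z_{n+1}$ and to each term of $\sum_{j\le n}y_j^-V_{n+1-j}$. Subtracting, and using (5) and (6), gives

$$\ell z_{n+1}-\sum_{k=1}^ny_k^-V_{n+1-k}=m_n+\sum_{k=1}^n\left(y_kh_{n+1-k}V_{n+1-k}+p_kO_{n+1-k}\right).$$

Hence, for every history,

$$\ell z_{n+1}=m_n+\sum_{k=1}^n\Big\{\left[y_k^+h_{n+1-k}+y_k^-(1-h_{n+1-k})\right]V_{n+1-k}+p_kO_{n+1-k}\Big\}.\tag{9}$$

Suppose the stated inequalities hold. If $V_1,\dots,V_n\ge0$, every term in the sum is nonnegative, so $\ell z_{n+1}\ge m_n\ge0$ for both $\ell$. Sufficiency follows by induction on $n$.

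Conversely, the history described in the theorem makes the sum in (9) vanish. So $m_n$ is attained, and must be nonnegative. The same holds for each $m_k$ with $k\le n$.

Finally, take the minimizing history of length $k$, and replace its first day by a violation with overshoot $O$. Then (9) gives $\ell z_{k+1}=m_k+y_k^+V_1+p_kO$. Letting $O\to\infty$ shows that $p_k\ge0$. ∎

The next two proofs use the following fact. In an admissible first-order model,

$$Wq\in K\quad\text{for every finite product }W\text{ of the matrices }N\text{ and }M.\tag{10}$$

To see this, follow a violation with overshoot $O$ by the quiet days and marginal violations that make up $W$. Divide the resulting state by $O$ and let $O\to\infty$.

**Lemma 1.** *Let $C'\subseteq K$ be a closed convex cone and let $T$ be a real $2\times2$ matrix. Suppose that $q\neq0$ is not an eigenvector of $T$, and that $T^jq\in C'$ for all $j\ge0$. Then $T$ has real eigenvalues $\mu_1\ge\mu_2$, and $\nu=(T-\mu_2I)q$ is an eigenvector for $\mu_1$ that lies in $C'$.*

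**Proof.** A matrix with nonreal eigenvalues is similar to a multiple of a rotation through an angle in $(0,\pi)$. None of its nonzero orbits stays in a closed convex cone that contains no line. So the eigenvalues are real.

We have $\nu\ne0$ by assumption, and $T\nu=\mu_1\nu$ by the Cayley–Hamilton theorem. If $\mu_2\le0$, then $\nu=Tq+|\mu_2|q\in C'$. If $\mu_2>0$, then

$$T^jq=\mu_2^jq+\sigma_j\nu,\qquad\sigma_j=\sum_{i=0}^{j-1}\mu_1^i\mu_2^{j-1-i}\ge j\mu_2^{j-1},$$

so $\nu=\lim_jT^jq/\sigma_j\in C'$. ∎

**Proof of Theorem 2.** *Necessity.* The points in (b) are reachable from rest, so they lie in $K$.

Let $C'$ be the closed convex cone generated by the vectors in (10). It lies in $K$ and is invariant under $N$ and $M$. By Lemma 1 and Assumption 1(B), each matrix has eigenvalues $\mu_1>\mu_2>0$, and $C'$ contains eigenvectors $\nu_N,\nu_M$ for the larger ones. Hence $C\subseteq C'$.

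Suppose that an eigenvector $\nu'$ for the smaller eigenvalue of $N$ were interior to $C'$. Then $\nu'-\varepsilon\nu_N\in C'$ for small $\varepsilon>0$. Applying $N^j/\mu_1^j$ and letting $j\to\infty$ gives $-\nu_N\in C'\subseteq K$, which is impossible. The same argument applies to $M$. This proves (a).

*Sufficiency, step 1: $C$ is invariant.* Write $x\in C$ as $\beta\nu_N+\gamma\nu'$. Suppose $\beta<0$. Then $\gamma\neq0$, because $C$ contains no line. So $\gamma\nu'=x+|\beta|\nu_N$ is interior to $C$, contrary to (a). Hence $\beta\ge0$, and

$$Nx=\mu_2x+(\mu_1-\mu_2)\beta\nu_N\in C .$$

Likewise $MC\subseteq C$.

*Step 2: the overshoot conditions.* For a row vector $\ell$, define $\Phi(\ell)=\ell N$ if $\ell r\ge0$, and $\Phi(\ell)=\ell M$ if $\ell r\le0$. The two formulas agree when $\ell r=0$.

Start from $\ell_1=\ell\in\{\ell^V,\ell^G\}$ and set $\ell_{k+1}=\Phi(\ell_k)$. Since $r_k=N^{k-1}r$ and $q_k=N^{k-1}q$, induction gives

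$$\ell_k=\ell N^{k-1}-\sum_{j<k}y_j^-\ell^VN^{k-1-j},\qquad y_k=\ell_kr,\qquad p_k=\ell_kq .$$

Thus $p_k=\ell Wq$ for some product $W$, and $p_k\ge0$ by step 1.

*Step 3: one change of sign.* Both matrices have positive determinant, so $\Phi$ acts on directions as a continuous, orientation-preserving map of the circle. Neither matrix has a negative eigenvalue, so no direction is sent to its opposite. The map therefore has an increasing lift to $\mathbb R$ that moves each angle by less than $\pi$. Under this lift, the angles of $\ell_1,\ell_2,\dots$ form a monotone sequence.

All the $\ell_k$ lie in the half-plane $\{\ell:\ell q\ge0\}$. A step shorter than $\pi$ cannot jump over the complementary half-plane. So the angles stay in one interval of length $\pi$. Three alternating strict signs of $\ell_kr$ would require a longer interval. Hence $(y_k)$ changes sign at most once.

*Step 4.* In (9), a day with $y_k=0$ contributes nothing whether it is quiet or a marginal violation. By step 3, $m_n$ is therefore the value of $\ell z_{n+1}$ on a history that switches between these two kinds of day at most once. Initial quiet days leave $z_*$ unchanged, so that state is one of the points in (b). Thus $m_n\ge0$, and Theorem 1 applies. ∎

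**Proof of Theorem 3.** Here

$$N=\begin{pmatrix}b_1+\alpha a_{11}&-a_{12}\\ \alpha a_{21}&b_2-a_{22}\end{pmatrix},\qquad q=\frac1\alpha\begin{pmatrix}a_{12}\\a_{22}\end{pmatrix},$$

and the left side of (7) equals $\alpha^2\det(Nq,q)$. Suppose that it is nonzero. Then $a_{12}\neq0$ and $q$ is not an eigenvector of $N$. By (10) we have $q\in K$, so $0<a_{12}\le a_{22}$.

By (10) and Lemma 1, $\nu=(N-\mu_2I)q$ is a positive multiple of $(s,1)^\top$ for some $s\in[0,1]$. The second row of $N\nu=\mu_1\nu$ gives $\mu_1-N_{22}=\alpha a_{21}s$. By the trace identity, this also equals $N_{11}-\mu_2$. The first coordinate of $\nu$ is therefore

$$0\le\frac{(N_{11}-\mu_2)a_{12}-a_{12}a_{22}}{\alpha}=\frac{a_{12}}{\alpha}\left(\alpha a_{21}s-a_{22}\right).$$

Hence $0<a_{22}\le\alpha a_{21}s\le\alpha a_{21}$, contrary to the hypothesis. ∎

**Proof of Proposition 2.** In a weak solution, (1) gives $\mathbb E_{t-1}O_t=\alpha(S_t-V_t)$. It follows that $V_t\le S_t$, that each $z_t$ is integrable by induction, and that

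$$\mathbb E_{t-1}[(1-h_t)z_{t+1}]=(1-\alpha)(c+Nz_t),\qquad \mathbb E_{t-1}[h_tz_{t+1}]=\alpha(c+\bar Mz_t).$$

Every pattern $(h_1,\dots,h_t)$ has positive probability. By induction, $\mathbb E[z_{t+1}\mid h_1,\dots,h_t]$ is the corresponding composition of the two maps, applied to $z_1$. This conditional mean lies in the convex set $\{V\le S\}$.

Conversely, let $Y_t=e_t$ with conditional probability $\alpha$, and let $Y_t=v_t+1$ otherwise. The state then follows the two maps, so $e_t\le v_t$ and (1) holds. ∎

**Proof of Corollary 1.** If the starting value is random, condition on it. For (8) we have $c=(0.046,0.069)^\top$ and

$$N=\begin{pmatrix}0.97705&-0.007\\0.00005&0.962\end{pmatrix},\qquad\bar M=\begin{pmatrix}0.97605&0.133\\-0.00095&1.182\end{pmatrix}.$$

Suppose that all the compositions in Proposition 2 stay in $\{V\le S\}$. A long quiet spell brings the state close to $z_*\approx(1.450,1.818)^\top$, and so into the region where $S\ge1$ and $0.6S\le V\le S$. For a point in this region, its image $(V',S')$ under $z\mapsto c+\bar Mz$ satisfies

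$$S'\ge1.18S,\qquad V'-0.6S'=0.0046+0.97662V-0.5762S>0 .$$

Repeating this map gives reachable points with $S\to\infty$ and $V/S\in[0.6,1]$. Let $s$ be a limit point of their ratios. Appending $j$ quiet days and dividing by $S$ shows that $N^j(s,1)^\top\in\{V\le S\}$ for every $j$.

However, for $s\in[0.6,1]$ the matrix $N$ keeps the second coordinate positive and raises the ratio by

$$\frac{0.01505s-0.007-0.00005s^2}{0.962+0.00005s}>0.002 .$$

The ratio therefore exceeds one after at most 201 steps, a contradiction. ∎

## Appendix B: Proof of Theorem 4

We encode products of two matrices in the gap $G_t=\tilde S_t-\tilde V_t$. Each matrix multiplication is spread over many days, in the spirit of the delay-line simulations of Siegelmann *et al.* (1997). A penalty keeps the gap positive on all histories that do not encode a product.

### B.1 The matrix problem

Blondel and Canterini (2003) prove the following. In some fixed dimension, no algorithm decides, given rational column-stochastic matrices $P_0,P_1$, a rational probability vector $\xi$, a zero–one row vector $g$ and a rational number $\theta$, whether some product $W$ of the matrices has $gW\xi\ge\theta$.

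Put $f=\theta\mathbf 1^\top-g$. It is then undecidable whether

$$fW\xi>0\quad\text{for all products }W\text{ of }P_0\text{ and }P_1,\text{ including }W=I.\tag{11}$$

We may assume that $fW\xi$ is never zero. To arrange this, scale all the data to integers, and use an extra constant coordinate to replace $fW\xi$ by $2fW\xi-1$.

For products of length at most $n$, problem (11) is coNP-hard. Take an instance $x_1,\dots,x_n$ of Partition, which is NP-complete (Karp, 1972). Use $n+1$ triples of coordinates, and start with $(1,0,0)$ in triple $0$. Let $P_0$ and $P_1$ move $(1,s,s^2)$ in triple $i-1$ to $(1,s\pm x_i,(s\pm x_i)^2)$ in triple $i$. These maps are linear. Let $f$ read $1$ in the triples before the last, and $2s^2-1$ in the last. For products of length at most $n$ the value is never zero. It is always positive exactly when no partition exists.

In both problems, append a coordinate equal to minus the sum of the others. We may then assume that $\mathbf 1^\top\xi=0$ and $\mathbf 1^\top P_0=\mathbf 1^\top P_1=0$. Let $D$ be the dimension, let $\Pi=I-\mathbf 1\mathbf 1^\top/D$, and let $\delta=1/(12D)$. Rescale so that $\|f\|_1\le1/4$ and $\|\xi\|_\infty\le\delta$.

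### B.2 The model

Use the coordinates $(V,U,\tilde V,G)$, and set

$$V_t=1,\qquad U_t=3/2,\qquad\tilde V_t=2-\phi_t .$$

We will have $|\phi_t|\le\delta$, so only the sign of $G_t$ is in question.

Call a day *quiet*, *partial* or *full* according as zero, one or both VaRs are violated. Put $u_t=2h_tV_t-\tilde h_t\tilde V_t$, where $\tilde h_t$ is the violation indicator at level $\tilde\alpha$. On the three kinds of day, $(h_t,u_t)$ equals $(0,0)$, $(1,2)$ and $(1,\phi_t)$ respectively.

Both $h_t=h_tV_t$ and $u_t$ are linear in the state and the forcing variables. So any recursion making $\phi_t$ and $G_t$ affine in finitely many lags of $(h,u,G)$ has the form (2).

Let $J=3D+1$. Put $o_i=2Ji^2+i$ for $1\le i\le J$, and $\tau=2o_J+1$. For $i\ne j$, the differences $o_i-o_j$ are nonzero and distinct modulo $\tau$. Indeed, they lie in $(-\tau/2,\tau/2)$, their residue modulo $2J$ determines $i-j$, and their value then determines $i+j$.

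A *block* is any $\tau$ consecutive days. Its days numbered $o_1,\dots,o_J$ are *gates*, and the others are *idle*. A block is *clean* if all idle days in it and in the preceding block are quiet. In order, the gates form group 1 ($D$ gates), group 2 ($D$ gates), one test gate $*$, and group 3 ($D$ gates). Superscripts denote values at these gates, and a subscript $-$ refers to the preceding block.

Each lag in $\{1,\dots,\tau-1\}$ joins at most one ordered pair of gates. We can therefore choose constant coefficients in

$$\phi_t=\sum_{k=1}^{\tau-1}(\beta_ku_{t-k}+\gamma_kh_{t-k})$$

so that, in every clean block,

$$\begin{aligned}\phi^{(1)}&=\varepsilon\Pi u^{(3)}_-, &\qquad \phi^{(2)}&=\varepsilon\Pi u^{(1)},\\ \phi^{*}&=\varepsilon(H_1-2H_2), & \phi^{(3)}&=\varepsilon^2P_0u^{(1)}+\varepsilon(P_1-P_0)u^{(2)},\end{aligned}$$

where $H_i=\mathbf 1^\top h^{(i)}$.

Take a rational $\varepsilon\in(0,1)$ so small that $\sum_k(2|\beta_k|+|\gamma_k|)\le\delta$ and $\varepsilon^3\|P_i\Pi\|_\infty\le1/2$ for $i=0,1$. By induction, $|\phi_t|\le\delta$ and $-\delta\le u_t\le2$ on every history.

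Call a block *valid* if it is clean, groups 1 and 3 are full, and group 2 together with the test gate is either all quiet (letter $b=0$) or all full (letter $b=1$). In a valid block,

$$u^{(3)}=\varepsilon^3P_b\Pi u^{(3)}_- .\tag{12}$$

Let $Z$ count the idle days that are not quiet in the block and its predecessor. Define the penalty

$$\Psi=(1+\delta/\varepsilon)Z+\left[2(2D-H_1-H_3)+H_2+u^*/\varepsilon\right]+\mathbf 1^\top\big(u^{(1)}+u^{(2)}+u^{(3)}\big).$$

**Claim.** *We have $\Psi=0$ for valid blocks, and $\Psi\ge3/4$ for all other blocks.*

The last term of $\Psi$ is at least twice the number of partial days in the three groups, less $1/4$. The bracket is at least $-\delta/\varepsilon$. This proves the claim when $Z\ge1$.

In a clean block, the bracket is:

- $2(2D-H_1-H_3)+H_2$ if the test gate is quiet;
- $(D-H_1)+2(D-H_3)+(D-H_2)$ if it is full;
- at least $2$ if it is partial.

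So the bracket is either zero or at least one. If it is zero and no day is partial, the block is valid. Every clean invalid block therefore has $\Psi\ge3/4$. In a valid block the bracket is zero, and each $u^{(i)}$ sums to zero. This proves the claim.

Let $\Psi_t$ and $u^{(3)}_t$ refer to the block that ends on day $t-1$. Complete the model by setting

$$F_t=\tfrac12F_{t-\tau}+\Psi_t,\qquad G_t=F_t+fu^{(3)}_t .$$

Eliminating $F$ gives a model of the form (2) with $L=2\tau$. Its quiet recursion is stable, since the only autoregressive term on quiet days is $\frac12G_{t-\tau}$.

Make all presample days quiet, except the gates of group 3 in the block ending on day $0$. Make these full, with $u^{(3)}=\xi$. Choose the presample values of $G$ so that $F_1=0$, and so that $F_t\ge1$ for $2\le t\le\tau$ on every history. This is possible because $\Psi$ is bounded below.

### B.3 The sign of the gap

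Fix a history, and follow one residue class of $t$ modulo $\tau$. By the claim, $F_t\ge0$ throughout. Consider the inequality

$$F_t>\|f\|_1\,\|u^{(3)}_t\|_\infty ,\tag{13}$$

which implies $G_t>0$. Its right side is at most $1/2$. So it holds for $2\le t\le\tau$, and it holds after any invalid block. A valid block preserves it, because $F$ is halved while, by (12), $\|u^{(3)}\|_\infty$ is at least halved.

The only remaining case is $t=1+n\tau$ with the first $n$ blocks all valid. If their letters are $b_1,\dots,b_n$, then $F_t=0$, and (12) gives

$$G_{1+n\tau}=\varepsilon^{3n}fP_{b_n}\cdots P_{b_1}\xi .$$

Every sequence of letters occurs in some history.

If (11) holds, then $0<V_t<U_t<\tilde V_t<\tilde S_t$ on every history. The model is admissible. Drawing each return from a positive density with the four prescribed values gives a solution.

If (11) fails, then some finite history has $G_t<0$, so the model is inadmissible. In any solution, the three kinds of day would have conditional probabilities $1-\alpha$, $\alpha-\tilde\alpha$ and $\tilde\alpha$. That history would then have positive probability, so there is no solution.

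A fixed $D$ gives a fixed $L$, which proves (a). The construction has polynomial size, and products of length at most $n$ correspond to the first $1+n\tau$ days. This proves (b). ∎
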